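\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{An Exact Reduction of Marker-Dependent Censoring to Missing Data for Discrete Markers, with Application to the Time-Dependent Partial AUC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-dependent receiver operating characteristic (ROC) curve and its partial area (pAUC) are functionals of the joint survivor function of a failure time and a marker. We study this function at a fixed time when failure and censoring are independent given a discrete marker profile, which may have more values than there are subjects. An explicit random relabelling turns the censored sample of each profile into a mixture of missing-data samples, exactly and at every sample size, and preserves the survival probability on average. Every estimator for missing data thereby becomes an estimator for censored data. Suppose that a model restricts only the profile probabilities and the probabilities of remaining at risk, and that the latter are at least $\eta$. Then the minimax root mean squared errors of the two problems differ by at most $7(n\eta)^{-1/2}$. For many profiles with $k$ subjects each, and no restriction beyond the bound $\eta$, the common limit is exactly $\frac{1-\eta}{2}\{(1-\sqrt\eta)/(1+\sqrt\eta)\}^k$. This also determines the limiting risk for the pAUC up to constants. If only the probability of remaining uncensored is bounded below, the equivalence fails, and the smallest worst-case bias is of order $k^{-2}$.
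\end{abstract}

\section{Introduction}

A prognostic marker is useful if it separates the subjects who will fail by a given time from those who will not. The ROC curve displays this separation over all cut points, and the pAUC summarizes it over the false positive rates that can be accepted in practice. For a failure time $T$ and a marker $Y$, the time-dependent ROC curve of Heagerty, Lumley, and Pepe (2000) is determined by $S(t,y)=P(T>t,Y>y)$. The main statistical difficulty is to estimate $S(t,y)$ when censoring depends on the markers.

Hung and Chiang (2011) developed inference for the time-dependent pAUC from the nearest neighbor estimator of Akritas (1994). They identified the choice of neighborhood as the cost of allowing marker-dependent censoring, and their simulations show poor coverage when neighborhoods are small. They left open the paired design, in which failure and censoring are independent only given two markers jointly. Later methods use weights or efficient influence functions and rely on estimated conditional distributions (Blanche, Dartigues, and Jacqmin-Gadda (2013); Breum and Martinussen (2024)). In a paired design, however, few subjects share a profile of marker values. Without a model linking the profiles, their conditional distributions cannot then be estimated consistently. This raises the question of how well $S(t,y)$ can be estimated at all.

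More is known when a binary outcome is simply observed or missing. With $J$ covariate values, Zeng, Balakrishnan, Han, and Kennedy (2024) showed that the usual estimators have worst-case bias of order $J/n$, and they gave a minimax lower bound of order $n^{-1/2}+J/(n\log n)$. Tan and Syrgkanis (2026) reported a matching estimator. Lee and Weidner (2021) used polynomial weights to bound a mean from groups of fixed size. These constructions approximate a ratio of cell probabilities by a polynomial. A survival probability under right censoring is a product integral of unknown functions, so they do not apply to it directly. A related gap between the two settings, for doubly robust estimators, is discussed by Ying (2023).

We show that, for discrete profiles, the censored problem reduces to the missing-data problem. Theorem 1 gives an exact randomization from one to the other. Theorem 2 transfers an arbitrary estimator at a cost of parametric order, whatever the number and sizes of the profiles. The two minimax risks therefore agree, including their leading constants, whenever they are of larger order than this cost. This holds for every model that restricts only the profile and at-risk probabilities, with the latter bounded away from zero. Theorem 3 computes the common limit for equally likely profiles with few subjects each. Theorem 4 shows that a bound on censoring alone does not give the equivalence.

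Earlier representations of the Kaplan--Meier estimator include redistribution to the right (Efron (1967)) and inverse probability weighting (Satten and Datta (2001)), and Stute (1994) derived a formula for its bias. Given the data, our randomization is a shift of Kerov's (1993) transition measure for the Young diagram traced by the ordered censoring indicators. That measure is also generated by the hook walk of Greene, Nijenhuis, and Wilf (1984). To our knowledge, its mixed multinomial sampling law for censored data and the resulting transfer theorem are new. Our lower bounds use the standard duality between polynomial approximation and moment matching, as in Lepski, Nemirovski, and Spokoiny (1999).

Section 2 gives the reduction and the estimators. Exact risks and confidence bands are derived in Section 3, and Section 4 works out the case of two subjects per profile. Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

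\section{Reduction and Estimation}

Let the profile $Z$ take values in $\{1,\ldots,J\}$ with probabilities $p_z$, and let a marker be a known function $Y=y(Z)$. In the paired design one takes $Z=(Y^{(1)},Y^{(2)})$. The failure time $T>0$ and the censoring time $C\in[0,\infty]$ are independent given $Z$. Their distributions are otherwise arbitrary and may have atoms. We observe $Z$, $X=\min(T,C)$, and $\delta=I(T\le C)$. Throughout, $t>0$ is fixed and
\[
s_z=P(T>t|Z=z),\qquad g_z=P(C>t|Z=z),\qquad h_z=s_zg_z>0 .
\]
Thus $h_z$ is the probability of remaining at risk after $t$, and
\[
S(t,y)=\sum_{\{z:\,y(z)>y\}}p_zs_z,\qquad S_T(t)=\sum_zp_zs_z .
\]
Let $n_z$ be the number of subjects with profile $z$. Under \emph{random sampling}, the $n$ subjects are independent and identically distributed. Under \emph{fixed sampling}, $n_z=np_z$ is given and the subjects are drawn independently from their profiles.

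\subsection{Reduction to Missing Data}

In the \emph{missing-data model} with parameter $(p,h,v)$, a subject of profile $z$ is missing, a case, or a control with probabilities
\[
v_z,\qquad 1-h_z-v_z,\qquad h_z,
\]
where $0\le v_z\le1-h_z$, and the survival probability is $s_z=h_z/(1-v_z)$. This is the special case of the censored model in which $C\in\{0,\infty\}$ and $T\in\{t,2t\}$. The $J\times3$ table of counts is sufficient for it.

Now consider one profile of a general censored sample, and drop the index $z$. Among its $k$ subjects, let $m$ have $X\le t$ and let $r=k-m$ have $X>t$. Arrange the former in increasing order of $X$, with failures before censorings at ties, and write $\delta_{(1)},\ldots,\delta_{(m)}$ for their indicators. Put $N_0=0$ and, for $i=1,\ldots,m$, draw
\begin{equation}
N_i=\begin{cases} i & \text{with probability } (1-\delta_{(i)})/(i-N_{i-1}),\\ N_{i-1} & \text{otherwise.}\end{cases}\label{chain}
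\end{equation}
With $N=N_m$, label the first $N$ subjects as missing, the next $m-N$ as cases, and the remaining $r$ as controls. Some observed failures may be labelled missing, and some censored subjects may be labelled cases. The rule involves no tuning parameter and no unknown quantity.

Let $\widehat s_k$ denote the Kaplan--Meier estimator of $s$, set to zero when $r=0$. We use the convention $0/0=0$.

\begin{theorem}
Suppose that $T$ and $C$ are independent and $h=P(X>t)>0$.

(a) For every sample, $\widehat s_k=E\{r/(k-N)\,|\,\text{data}\}$.

(b) There is a probability measure $\mu$ on $[0,1-h]$, not depending on $k$, such that for every $k$,
\begin{equation}
(N,\,m-N,\,r)\sim\int \mathrm{Multinomial}(k;\,v,\,1-h-v,\,h)\,\mu(dv).\label{mix}
\end{equation}

(c) This measure satisfies
\begin{equation}
\int\frac{h}{1-v}\,\mu(dv)=s,\qquad \int\frac{1}{1-v}\,\mu(dv)=\frac1g.\label{mean}
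\end{equation}
\end{theorem}

The relabelled counts thus come from a missing-data model with a random missingness probability, whose survival probability has mean $s$. The proof also gives
\begin{equation}
s-E\widehat s_k=\int\frac{h\,v^k}{1-v}\,\mu(dv).\label{bias}
\end{equation}
Hence the absolute bias of $\widehat s_k$ is a completely monotone function of the sample size.

\subsection{Estimation of the Joint Survivor Function}

Let the target $\tau$ be one of the following:
\begin{itemize}
\item a scalar $\sum_za_zp_zs_z$ with known $|a_z|\le1$, where $\|\cdot\|$ is the absolute value;
\item the function $S(t,\cdot)$, where $\|\cdot\|$ is the supremum over $y$.
\end{itemize}
The risk of an estimator $\widehat\tau$ is $(E\|\widehat\tau-\tau\|^2)^{1/2}$.

Let $\widetilde\tau$ be any estimator based on the table of counts in the missing-data model, and let $\varrho(p,h,v)$ be its risk there. Apply (\ref{chain}) independently in all profiles to obtain a table $A$. The proposed estimator for censored data is
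\begin{equation}
\widehat\tau=E\{\widetilde\tau(A)\,|\,\text{data}\}.\label{est}
\end{equation}
The expectation is taken over the known randomization only.

For a nonempty set $\mathcal Q$ of pairs $(p,h)$, let $R(\mathcal Q)$ be the minimax risk over all censored models with $(p,h)\in\mathcal Q$. Let $R_0(\mathcal Q)$ be the minimax risk over all missing-data models with $(p,h)\in\mathcal Q$.

\begin{theorem}
Under either sampling scheme, the following hold for all $n$ and $J$.

(a) If $V_1,\ldots,V_J$ are independent with the laws $\mu_z$ of Theorem 1, then
\begin{equation}
(E\|\widehat\tau-\tau\|^2)^{1/2}\le\{E\varrho^2(p,h,V)\}^{1/2}+7\Big(\frac1n\sum_z\frac{p_z}{g_z}\Big)^{1/2}.\label{transfer}
\end{equation}

(b) If $\min_zh_z\ge\eta>0$ throughout $\mathcal Q$, then
\begin{equation}
R_0(\mathcal Q)\le R(\mathcal Q)\le R_0(\mathcal Q)+\frac{7}{\sqrt{n\eta}}.\label{equiv}
\end{equation}
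\end{theorem}

The set $\mathcal Q$ is otherwise arbitrary, so the profile distribution may be known, unknown, or restricted in any way. Within such a model, censoring at time zero is least favorable up to the last term of (\ref{equiv}). The averaging in (\ref{est}) matters. A single relabelling can leave noise of constant order in a large profile, and averaging reduces this noise to the parametric order.

As an illustration, Tan and Syrgkanis (2026) give an estimator of an average treatment effect with risk $O\{n^{-1/2}+J/(n\log n)\}$, for binary outcomes, fixed overlap, and $J\lesssim n\log n$. In the missing-data model, call a subject treated if it is not missing and a fair coin shows heads. Give treated subjects the outcome $I(T>t,Y>y)$ and all others the outcome zero. If $h_z\ge\eta$, the propensity lies in $[\eta/2,1/2]$ and the treatment effect is $S(t,y)$. For fixed $\eta$, Theorem 2 therefore carries their bound over to censored data. None of our theorems depends on that bound.

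\subsection{Estimation of the Time-Dependent pAUC}

Suppose that $0<S_T(t)<1$. Let $b$ be the function on $[0,1]$ that linearly interpolates the points $(S(0,y),S(t,y))$. With ties in the marker broken at random, the ROC curve is
\[
u\mapsto\Big(\frac{b(u)}{S_T(t)},\ \frac{u-b(u)}{1-S_T(t)}\Big).
\]
Let $\theta_\alpha$ be the area under it for false positive rates up to $\alpha\in(0,1]$, and put $B=S_T(t)\{1-S_T(t)\}$. If $b(u^*)=\alpha S_T(t)$, integration by parts gives
\begin{equation}
B\theta_\alpha=\int_0^{u^*}\{u-b(u)\}\,db(u)=\int_0^1\{\alpha S_T(t)-b(u)\}_+\,du-\frac{\alpha^2S_T^2(t)}2.\label{pauc}
\end{equation}

Let $\widehat S(t,\cdot)$ be any estimator that is a step function with jumps only at marker values. Let $\widehat S(0,\cdot)$ be the empirical survivor function of $Y$, or the true one when $p$ is known. Define $\widehat b$ by the same interpolation, let $\widehat S_T$ be $\widehat S(t,-\infty)$ truncated to $[0,1]$, and put $\widehat B=\widehat S_T(1-\widehat S_T)$. We obtain $\widehat\theta_\alpha$ by substituting these in the last expression of (\ref{pauc}), dividing by $\widehat B$, and truncating to $[0,\alpha]$. When $\widehat B=0$, we set $\widehat\theta_\alpha=0$.

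\begin{lemma}
Let $D=\sup_y|\widehat S(t,y)-S(t,y)|+\sup_y|\widehat S(0,y)-S(0,y)|$. For all $\alpha\in(0,1]$,
\[
\widehat B\,|\widehat\theta_\alpha-\theta_\alpha|\le4D\qquad\text{and}\qquad B\,|\widehat\theta_\alpha-\theta_\alpha|\le5D .
\]
\end{lemma}

In the paired design both markers are functions of the same $Z$. Applying the lemma to each of them bounds the error in the difference of their pAUCs. No separate censoring assumption is needed for either marker.

\section{Exact Risks and Inferences with Few Subjects per Profile}

\subsection{A Lower Bound on the At-Risk Probability}

For $0<\eta<1$ and an integer $k\ge1$, define
\begin{equation}
\varepsilon_k(\eta)=\frac{1-\eta}2\Big(\frac{1-\sqrt\eta}{1+\sqrt\eta}\Big)^k.\label{eps}
\end{equation}
We take $p_z=1/J$ to be known and let $J\to\infty$, with $k$ and $\eta$ fixed, under one of two designs:
\begin{description}
\item[(D1)] fixed sampling with $k$ subjects in each profile;
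\item[(D2)] random sampling with $n^k/J^{k-1}\to\infty$ and $n^{k+1}/J^k\to0$.
\end{description}

\begin{theorem}
(a) For $k$ independent subjects from a single profile,
\[
\inf_\phi\ \sup_{h\ge\eta}|E\phi-s|=\varepsilon_k(\eta).
\]
Here the infimum is over all integrable statistics and the supremum is over all laws of independent $T$ and $C$ with $h\ge\eta$. The infimum is attained by a bounded statistic $\phi_k$ that depends only on $\delta_{(1)},\ldots,\delta_{(m)}$.

(b) Under (D1) or (D2), the minimax risk over all models with $\min_zh_z\ge\eta$ converges to $\varepsilon_k(\eta)$. This holds both for $S_T(t)$ and for $S(t,\cdot)$.

(c) In the setting of (b), let the marker take $J$ distinct values and let $\alpha$ be fixed. Put $R_\alpha=\inf_{\widehat\theta}\sup B\{E(\widehat\theta-\theta_\alpha)^2\}^{1/2}$, where the supremum is over those models with $B>0$. Then
\[
\frac{\alpha^2}8\,\varepsilon_k(\eta)\le\liminf R_\alpha\le\limsup R_\alpha\le5\,\varepsilon_k(\eta).
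\]
\end{theorem}

By (\ref{bias}), the worst-case bias of $\widehat s_k$ over $h\ge\eta$ is $(1-\eta)^k$, attained at $h=\eta$ and $v=1-\eta$. For small $\eta$, its exponent is about $k\eta$, while the optimal exponent is about $2k\sqrt\eta$. Design (D2) covers $n\asymp J^\gamma$ with $(k-1)/k<\gamma<k/(k+1)$. The limiting risk is therefore a step function of $\gamma$, and it tends to zero as $\gamma\uparrow1$ even though most profiles are never observed.

The theorem also has an identification reading. Suppose that groups of $k$ subjects share an unobserved marker with an arbitrary distribution, and that given this marker the subjects are independent and identically distributed, with $T$ independent of $C$ and $h\ge\eta$. By (a), two such populations with the same law of the group data have survival probabilities at most $2\varepsilon_k(\eta)$ apart. The priors in the proof attain this difference. For $k=1$, the problem is that of Peterson (1976) with an added positivity restriction.

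\subsection{Inference Procedures}

Under (D1), let $\xi_z$ be the value of $\phi_k$ in profile $z$, and put
\[
\widehat S(t,y)=\frac1J\sum_{\{z:\,y(z)>y\}}\xi_z,\qquad
D_\varsigma=\varepsilon_k(\eta)+\|\phi_k\|_\infty\Big\{\frac{2\log(2/\varsigma)}J\Big\}^{1/2}.
\]
Suppose that $\min_zh_z\ge\eta$. Theorem 3(a) and the maximal form of Hoeffding's (1963) inequality show that $\widehat S(t,y)\pm D_\varsigma$ covers $S(t,y)$ for all $y$ with probability at least $1-\varsigma$. This holds for every $J$. On the same event, Lemma 1 shows that
\[
\widehat\theta_\alpha\pm4D_\varsigma/\widehat B
\]
covers $\theta_\alpha$ for all $\alpha$, the interval being read as $[0,\alpha]$ when $\widehat B=0$.

\subsection{A Lower Bound on the Probability of Remaining Uncensored}

The usual analogue of a response probability is $g_z$ rather than $h_z$. The distinction matters for a strong marker, because $h_z$ is close to zero in high-risk profiles even when censoring is light.

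\begin{theorem}
Let $0<\eta\le1/2$, $k\ge1$, and $\beta=\min\{1,(\eta k^2)^{-1}\}$. For $k$ independent subjects from a single profile,
\[
\frac{\beta}{200}\le\inf_\phi\ \sup_{g\ge\eta,\ h>0}|E\phi-s|\le\beta .
\]
Under (D1) and the restriction $\min_zg_z\ge\eta$, the minimax risk for $S_T(t)$ has lower limit at least $\beta/200$ for censored data, and upper limit at most $(1-\eta)^k$ for missing data.
\end{theorem}

For large $k$ these two limits differ. Thus (\ref{equiv}) is false for models defined through $g$ in place of $h$. The reduction itself remains valid, and it supplies the upper bound in Theorem 4.

\section{An Example -- Two Subjects per Profile}

When $k=2$, the rule (\ref{chain}) is random only if a failure is followed by a censoring by time $t$. A fair coin then decides whether both subjects become cases or both become missing. Otherwise the subjects censored by time $t$ are missing and those observed to fail by time $t$ are cases.

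Take $\eta=1/4$, so that $\varepsilon_2(\eta)=1/24$. The best quadratic approximation of $1/(4w)$ on $[1/4,1]$ is $13/8-28w/9+16w^2/9$, whose error alternates at $w=1/4$, $3/8$, $3/4$, and $1$. The construction (\ref{F}) in the Appendix gives the missing-data statistic
\[
\frac{23}{24}-\frac49(m-N)-\frac89N(m-N).
\]
Averaging over the coin yields the following values.

\begin{center}
\begin{tabular}{lr}
\hline\hline
Observed by time $t$ & $72\,\phi_2$\\
\hline
No failure & $69$\\
One failure, with the other subject still at risk at that moment & $37$\\
Two failures & $5$\\
A censoring followed by a failure & $-27$\\
\hline
\end{tabular}
\end{center}

This statistic has absolute bias at most $1/24$ under all independent failure and censoring laws with $h\ge1/4$, and no statistic does better. In comparison, $\widehat s_2$ has worst-case bias $9/16$. If the Kaplan--Meier estimator is instead carried forward after the last observation, its bias is $1/8$ in the missing-data model with $h=1/4$ and $v=1/2$.

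\section{Discussion}

For discrete marker profiles with at-risk probabilities bounded below, unrestricted censoring times are no harder in the minimax sense than missing outcomes, apart from a term of order $(n\eta)^{-1/2}$. An estimator of $S(t,y)$ can be designed for a table with three columns and then converted by (\ref{est}). This applies directly to the paired design when the two markers are discrete.

The results have several limits. They concern a fixed time $t$, and they require subjects in a profile to share one law. Pooling neighbors of a continuous marker introduces a further bias, which is not analyzed here. The relabelling preserves $p$ and $h$, but it need not preserve smoothness or monotonicity of $s_z$ across profiles, so (\ref{equiv}) makes no claim about models defined by such restrictions. The limiting constant is exact for the joint survivor function, whereas for the pAUC we obtain upper and lower bounds of the same order. Finally, $\phi_k$ minimizes bias without regard to variance, so it is intended for studies with many profiles.

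\medskip
\begin{center}{\large APPENDIX}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

We repeatedly use the elementary bound
\begin{equation}
E(W+1)^{-1}\le\{(k+1)q\}^{-1}\qquad\text{for }W\sim\mathrm{Binomial}(k,q).\label{inv}
\end{equation}

\noindent\textbf{Proof of Theorem 1:}

\medskip
Write $c_i=1-\delta_{(i)}$, $c=(c_1,\ldots,c_m)$, and $f_i(x)=1+c_i/(x-i)$. For $x>m$ and fixed $c$, the rule (\ref{chain}) gives
\[
E\Big(\frac1{x-N_i}\,\Big|\,N_{i-1}=a\Big)=\frac1{x-a}+\frac{c_i}{i-a}\Big(\frac1{x-i}-\frac1{x-a}\Big)=\frac{f_i(x)}{x-a}.
\]
Therefore
\begin{equation}
\Phi_c(x):=E\Big(\frac1{x-N}\,\Big|\,c\Big)=\frac1x\prod_{i=1}^mf_i(x).\label{cauchy}
\end{equation}
If $r\ge1$, take $x=k$ and use $r/k=\prod_{i\le m}(k-i)/(k-i+1)$. This gives
\[
r\Phi_c(k)=\prod_{\{i\le m:\,c_i=0\}}\frac{k-i}{k-i+1}=\widehat s_k.
\]
If $r=0$, both sides of (a) are zero. Part (a) follows.

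We next show that the randomization commutes with deleting a random subject. Let $m\ge1$, and let $c\setminus j$ be $c$ with its $j$th entry removed. The later entries move down one position, so
\[
\Phi_{c\setminus j}(x)=\frac1x\prod_{i<j}f_i(x)\prod_{i>j}f_i(x+1).
\]
For $0\le j\le m$, put
\[
H_j=\frac{x-j}x\prod_{i\le j}f_i(x)\prod_{i>j}f_i(x+1).
\]
Since $(x-j+1)f_j(x+1)-(x-j)f_j(x)=1$, we have $H_{j-1}-H_j=\Phi_{c\setminus j}(x)$. Summing over $j$ yields
\begin{align}
\sum_{j=1}^m\Phi_{c\setminus j}(x)&=(x+1)\Phi_c(x+1)-(x-m)\Phi_c(x)\nonumber\\
&=E\Big\{\frac N{x-(N-1)}+\frac{m-N}{x-N}\,\Big|\,c\Big\}.\label{delete}
\end{align}
The functions $x\mapsto(x-a)^{-1}$ are linearly independent. Hence (\ref{delete}), divided by $m$, says that the following two operations give the same law. The first deletes a uniformly chosen entry of $c$ and then runs (\ref{chain}). The second runs (\ref{chain}) on $c$ and then replaces $N$ by $N-1$ with probability $N/m$.

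If $h=1$, parts (b) and (c) hold with $\mu$ concentrated at zero. Suppose $h<1$. Given $m$, the $m$ observations with $X\le t$ are an independent sample from the law of $(X,\delta)$ given $X\le t$. Thus $\pi_m(j)=P(N=j|m)$ does not depend on $k$. Deleting a random member leaves such a sample of size $m-1$, so (\ref{delete}) implies
\[
\pi_{m-1}(j)=\frac{j+1}m\,\pi_m(j+1)+\frac{m-j}m\,\pi_m(j).
\]
This is the consistency condition for the exchangeable laws on $\{0,1\}^m$ that assign mass $\pi_m(j)/\binom mj$ to each sequence with $j$ ones. By de Finetti's theorem, there is a random variable $U\in[0,1]$ such that $\pi_m$ is the mixture of $\mathrm{Binomial}(m,U)$ for every $m$. Since $m\sim\mathrm{Binomial}(k,1-h)$, part (b) holds with $\mu$ the law of $(1-h)U$.

In the component $v$ of (\ref{mix}), $\ell=k-N$ is $\mathrm{Binomial}(k,1-v)$, and $r$ given $\ell$ is $\mathrm{Binomial}(\ell,h/(1-v))$. By (a),
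\[
E\widehat s_k=E(r/\ell)=\int\frac{h(1-v^k)}{1-v}\,\mu(dv).
\]
The Kaplan--Meier estimator is bounded, and it is consistent at $t$ when $P(X>t)>0$ (see Gill and Johansen (1990)). Since $v\le1-h<1$, letting $k\to\infty$ proves the first identity in (\ref{mean}), and hence (\ref{bias}). Dividing that identity by $h=sg$ gives the second. \hfill$\Box$

\medskip
\noindent\textbf{A Variance Bound for $\widehat s_k$:}

\medskip
By (\ref{mix}), (\ref{mean}), and (\ref{inv}), the count $\ell=k-N$ satisfies
\begin{equation}
E(\ell+1)^{-1}\le\{(k+1)g\}^{-1}.\label{ell}
\end{equation}
We claim that
\begin{equation}
\mathrm{Var}(\widehat s_k)\le6\{(k+1)g\}^{-1}.\label{var}
\end{equation}
Let $k\ge1$ and $K=k\widehat s_k$. Let $K^{(j)}$ be the corresponding statistic $(k-1)\widehat s_{k-1}$ computed without subject $j$. The Efron--Stein inequality gives $\mathrm{Var}(K)\le E\sum_j(K-K^{(j)})^2$ (Boucheron, Lugosi, and Massart (2013), Theorem 3.1).

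The sum vanishes when $r=0$. When $r\ge1$, we have $K=r\prod_{i\le m}f_i(k)$. We use the two facts
\[
1\le\frac{f_i(k-1)}{f_i(k)}\le\frac{(k-i)^2}{(k-i)^2-1}\quad(k-i\ge2),\qquad\prod_{x=q}^\infty\frac{x^2}{x^2-1}=\frac q{q-1}\quad(q\ge2).
\]
Deleting the subject in ordered position $j\le m$ multiplies $K$ by
\[
\frac1{f_j(k)}\prod_{i<j}\frac{f_i(k-1)}{f_i(k)}\in\Big[1-\frac1{k-j},\ 1+\frac1{k-j}\Big].
\]
If $r\ge2$, deleting a subject with $X>t$ multiplies $K$ by
\[
\frac{r-1}r\prod_{i\le m}\frac{f_i(k-1)}{f_i(k)}\in\Big[1-\frac1r,\ 1\Big].
\]
If $r=1$, the multiplier is zero, which lies in the same interval. Consequently,
\[
\sum_j(K-K^{(j)})^2\le K^2\Big(\sum_{x\ge r}\frac1{x^2}+\frac1r\Big)\le\frac{3K^2}r.
\]
Now $K\le k$, and Theorem 1(a) gives $K/r=E(k/\ell\,|\,\text{data})\le2kE\{(\ell+1)^{-1}|\,\text{data}\}$. Taking expectations and using (\ref{ell}) proves (\ref{var}).

\medskip
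\noindent\textbf{Proof of Theorem 2:}

\medskip
Let $\mathcal D$ denote the censored data, $\mathcal D_z$ its part in profile $z$, and $A_z$ the corresponding row of $A$. For the purpose of the proof, enlarge the probability space as follows. Given $(\mathcal D,A)$, draw the $V_z$ independently, each from the conditional law of the mixing variable in (\ref{mix}) given the counts $A_z$.

Given $(n_1,\ldots,n_J)$, the triples $(\mathcal D_z,A_z,V_z)$ are independent, and $V_z$ has law $\mu_z$. Since $\mu_z$ does not depend on $n_z$, the vector $V$ is independent of $(n_1,\ldots,n_J)$. Given $V$, the table $A$ therefore has exactly the missing-data law with parameter $(p,h,V)$.

Put $\sigma_z=h_z/(1-V_z)$, and let $\tau(V)$ be the target with each $s_z$ replaced by $\sigma_z$. Then
\begin{equation}
\widehat\tau-\tau=E\{\widetilde\tau(A)-\tau(V)\,|\,\mathcal D\}+[E\{\tau(V)|\mathcal D\}-\tau].\label{split}
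\end{equation}
By Jensen's inequality, the first term has root mean squared norm at most $\{E\varrho^2(p,h,V)\}^{1/2}$.

The second term is the target with each $s_z$ replaced by $\Delta_z=E(\sigma_z|\mathcal D_z)-s_z$. Given the sample sizes, the $\Delta_z$ are independent, and they have mean zero by (\ref{mean}). To bound their variances, fix a profile with $n_z=k$ and drop its index. Theorem 1(a) gives
\[
E(\sigma|\mathcal D)=\widehat s_k+E(\sigma-r/\ell\,|\,\mathcal D).
\]
Given $(V,\ell)$, the count $r$ is $\mathrm{Binomial}(\ell,\sigma)$. The conditional mean of $(\sigma-r/\ell)^2$ is thus at most $1/(4\ell)$ if $\ell\ge1$, and at most one if $\ell=0$. In both cases it is at most $(\ell+1)^{-1}$. From (\ref{ell}) and (\ref{var}),
\[
E(\Delta_z^2|n_z)\le\frac{(1+\sqrt6)^2}{(n_z+1)g_z}.
\]

For a scalar target, the second term of (\ref{split}) is $\sum_za_zp_z\Delta_z$. For $S(t,\cdot)$, its values are partial sums of the $p_z\Delta_z$ in decreasing order of the marker. We apply conditional independence in the first case and Doob's $L^2$ maximal inequality in the second. In either case the mean squared norm is at most
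\[
4(1+\sqrt6)^2\sum_z\frac{p_z^2}{g_z}E\frac1{n_z+1}\le\frac{49}n\sum_z\frac{p_z}{g_z},
\]
because $p_zE(n_z+1)^{-1}\le1/n$ under both sampling schemes. This proves (a).

The first inequality in (b) holds because the missing-data model is a submodel. For the second, sufficiency and convexity of the loss allow us to restrict the infimum defining $R_0(\mathcal Q)$ to functions of the table. Every value of $(p,h,V)$ is a missing-data parameter with $(p,h)\in\mathcal Q$, and $g_z\ge h_z\ge\eta$. Apply (a), take the supremum over the model, and then take the infimum over $\widetilde\tau$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma 1:}

\medskip
Write a point $u$ as a convex combination of the abscissas of two consecutive knots of $\widehat b$. Let $u'$ be the same combination for the corresponding knots of $b$. Then
\[
|\widehat b(u)-b(u')|\le\sup_y|\widehat S(t,y)-S(t,y)|,\qquad |u-u'|\le\sup_y|\widehat S(0,y)-S(0,y)|.
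\]
Since $b$ is 1-Lipschitz, $|\widehat b-b|\le D$ almost everywhere. Also $|\widehat S_T-S_T(t)|\le D$ and $|\widehat B-B|\le D$. The substituted value $\widehat I$ of the last expression in (\ref{pauc}) therefore satisfies $|\widehat I-B\theta_\alpha|\le3D$. Because $\theta_\alpha\in[0,\alpha]$, truncation cannot increase the error, and
\[
\widehat B|\widehat\theta_\alpha-\theta_\alpha|\le|\widehat I-\widehat B\theta_\alpha|\le4D.
\]
Replacing $\widehat B$ by $B$ adds at most $D$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem 3:}

\medskip
We use Chebyshev's classical formula (see Achieser (1956)). For $a>1$, the error of best uniform approximation of $(a-x)^{-1}$ on $[-1,1]$ by polynomials of degree at most $k$ is
\[
(a-\sqrt{a^2-1})^k/(a^2-1).
\]
Set $a=(1+\eta)/(1-\eta)$ and $w=(1-\eta)(a-x)/2$. Writing $\varepsilon=\varepsilon_k(\eta)$, we obtain
\begin{equation}
\min_{\deg Q\le k}\ \max_{\eta\le w\le1}|Q(w)-\eta/w|=\varepsilon.\label{cheb}
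\end{equation}
By the Hahn--Banach and Riesz theorems, some signed measure on $[\eta,1]$ of total variation one annihilates these polynomials and integrates $\eta/w$ to $\varepsilon$. Doubling its negative and positive parts gives probability measures $\nu_0$ and $\nu_1$ with
\begin{equation}
\int w^jd\nu_0=\int w^jd\nu_1\quad(j\le k),\qquad\bar s_1-\bar s_0=2\varepsilon,\label{prior}
\end{equation}
where $\bar s_i=\int(\eta/w)\,d\nu_i$.

\emph{Part (a).} In the missing-data model with cell probabilities $(1-w,w-\eta,\eta)$, we have $s=\eta/w$. The mean of any statistic is a polynomial of degree at most $k$ in $w$, so (\ref{cheb}) gives the lower bound.

For the upper bound, let $Q$ attain (\ref{cheb}) and define
\begin{equation}
F(w,h)=Q(\eta)+(w-h)\,\frac{Q(w)-Q(\eta)}{w-\eta}.\label{F}
\end{equation}
This is a polynomial of total degree at most $k$. For fixed $w$, the difference $F(w,h)-h/w$ is affine in $h$. It equals $Q(w)-\eta/w$ at $h=\eta$ and $Q(\eta)-1$ at $h=w$. Hence $|F(w,h)-h/w|\le\varepsilon$ whenever $\eta\le h\le w\le1$.

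Every polynomial of degree at most $k$ in the cell probabilities has an unbiased estimator from $k$ multinomial trials, given by falling factorials of the counts. Let $\widetilde\phi$ be this estimator for $F(1-v,h)$, and put $\phi_k=E\{\widetilde\phi(N,m-N,r)|\,\text{data}\}$. It takes finitely many values. By Theorem 1,
\[
|E\phi_k-s|=\Big|\int\Big\{F(1-v,h)-\frac h{1-v}\Big\}\mu(dv)\Big|\le\varepsilon.
\]

\emph{Upper bounds in (b) and (c).} Generate an infinite independent list of subjects for each profile, independently of the $n_z$, and let the first $n_z$ be observed. Let $\xi_z$ be $\phi_k$ evaluated on the first $k$ subjects in the list. Put $\mathcal Z=\{z:n_z\ge k\}$ and $M=|\mathcal Z|$, and define
\[
\widehat S(t,y)=M^{-1}\sum_{z\in\mathcal Z}\xi_zI\{y(z)>y\},
\]
with value zero if $M=0$.

Under (D1), $M=J$. Under (D2), $n\to\infty$ and $n/J\to0$, so
\[
EM\ge J\binom nkJ^{-k}(1-1/J)^n\to\infty.
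\]
Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), which gives $\mathrm{Var}(M)\le EM$. Thus $M\to\infty$ in probability in both designs.

Given $M\ge1$, the set $\mathcal Z$ is a uniformly random subset of size $M$, independent of the $\xi_z$. For any fixed set $\mathcal B$ of profiles, the difference
\[
e(\mathcal B)=\frac1M\sum_{z\in\mathcal Z\cap\mathcal B}\xi_z-\frac1J\sum_{z\in\mathcal B}E\xi_z
\]
therefore has conditional second moment at most $\|\phi_k\|_\infty^2(M^{-1}+J^{-1})$. Likewise, $|\mathcal Z\cap\mathcal B|/M-|\mathcal B|/J$ has conditional second moment at most $M^{-1}$.

Order the profiles by decreasing marker, and cut them into $L$ consecutive blocks of nearly equal size. Any initial segment differs from a union of initial blocks by part of one block. The maximum of $|e|$ over initial segments is thus at most $2\|\phi_k\|_\infty/L+o_p(1)$, uniformly over the model. Since $L$ is arbitrary and $|E\xi_z-s_z|\le\varepsilon$,
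\[
\sup_y|\widehat S(t,y)-S(t,y)|\le\varepsilon+o_p(1)
\]
uniformly. The estimator is bounded, so its risk is at most $\varepsilon+o(1)$. Lemma 1, with the known marker distribution, gives the upper bound in (c).

\emph{Lower bounds in (b) and (c).} Take the missing-data model with $h_z=\eta$ and $v_z=1-w_z$. Draw the $w_z$ independently, each from either $\nu_0$ or $\nu_1$. Given sample sizes with $\max_zn_z\le k$, (\ref{prior}) shows that the marginal law of the data is the same for all such assignments of priors. The event $\max_zn_z>k$ is impossible under (D1). Under (D2), its probability is at most $\binom n{k+1}J^{-k}\to0$. Any two of these marginal laws therefore have total variation distance $o(1)$.

For (b), compare the assignment of $\nu_0$ to all profiles with that of $\nu_1$ to all profiles. Then $S_T(t)$ converges in probability to $\bar s_0$ and $\bar s_1$, respectively. We may assume that an estimator lies in $[0,1]$. By the triangle inequality, its two average absolute errors sum to at least $2\varepsilon-o(1)$. Its maximum risk is thus at least $\varepsilon-o(1)$. The same bound holds for $S(t,\cdot)$, which includes the value $S_T(t)$.

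For (c), first assign $\nu_0$ to the $\lfloor J/2\rfloor$ profiles with the largest markers and $\nu_1$ to the rest. Then reverse the two priors. In both cases $S_T(t)$ converges in probability to $\bar s=(\bar s_0+\bar s_1)/2\in(0,1)$. The function $b$ converges uniformly in probability to limits $b_0$ and $b_1$, respectively, with
\[
b_1(u)-b_0(u)=2\varepsilon\min(u,1-u)\ge0.
\]
For $u\le\alpha/2$ we have $b_1(u)=\bar s_1u\le\alpha\bar s$. By (\ref{pauc}), the two limits of $B\theta_\alpha$ differ by at least
\[
\int_0^{\alpha/2}2\varepsilon u\,du=\alpha^2\varepsilon/4.
\]
Since $B$ has the same positive limit in both cases, the preceding argument gives $\liminf R_\alpha\ge\alpha^2\varepsilon/8$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem 4:}

\medskip
Let $\mathcal T_{k+1}$ be the Chebyshev polynomial of degree $k+1$, and put
\[
\Gamma(w)=\frac{1-\mathcal T_{k+1}(1-2w)}{2(k+1)^2w}.
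\]
This is a polynomial of degree $k$ with $\Gamma(0)=1$, and $0\le\Gamma(w)\le\{(k+1)^2w\}^{-1}$ on $(0,1]$. Thus $h\{1-\Gamma(w)\}/w$ is a polynomial of total degree at most $k$. Construct $\phi$ from it as in the proof of Theorem 3(a). Since $h\le1-v$ on the support of $\mu$, (\ref{mean}) gives
\[
0\le s-E\phi=\int\frac h{1-v}\,\Gamma(1-v)\,\mu(dv)\le\frac1{(k+1)^2g}\le\frac1{\eta k^2}.
\]
The zero statistic has bias at most one, so the upper bound follows.

For the lower bound, put $a=\beta/40$ and $d=2\eta a$. For $w\in[d,1-a]$, let $T$ take the values $t/3$, $t$, and $2t$ with probabilities
\[
1-a-w,\qquad\frac{(a+w)(w-d)}w,\qquad\frac{(a+w)d}w.
\]
Independently, let $C=t/2$ with probability $a/(a+w)$ and $C=\infty$ otherwise. Then
\[
g=\frac w{a+w}\ge\frac{2\eta}{1+2\eta}\ge\eta,\qquad h=d,\qquad s=d+\frac{ad}w.
\]
The four possible observations have probabilities $1-a-w$, $a$, $w-d$, and $d$, all affine in $w$. The mean of any statistic is therefore a polynomial of degree at most $k$ in $w$. Rescaling $w$ by $1-a$ and using (\ref{cheb}), we see that its worst-case bias is at least $a\varepsilon_k(d')$, where $d'=d/(1-a)\le1/(16k^2)$. Moreover,
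\[
\varepsilon_k(d')\ge\frac{1-d'}2\,(1-2k\sqrt{d'})\ge\frac{15}{64}>\frac15,
\]
which gives the bound $\beta/200$.

Under (D1), the moment-matching priors (\ref{prior}) for this family give the same asymptotic lower bound on the risk, exactly as in Theorem 3(b). For missing data with $g_z\ge\eta$, the complete-case proportion in profile $z$ has absolute bias $s_zv_z^k\le(1-\eta)^k$. The average of these proportions over the $J$ profiles has variance at most $1/J$, which proves the last assertion. \hfill$\Box$

\medskip
\begin{center}{\large REFERENCES}\end{center}

\begin{description}
\item[] Achieser, N. I. (1956). Theory of Approximation. New York: Ungar.
\item[] Akritas, M. G. (1994). Nearest neighbor estimation of a bivariate distribution under random censoring. {\em Annals of Statistics} {\bf 22}, 1299-1327.
\item[] Blanche, P., Dartigues, J. F., and Jacqmin-Gadda, H. (2013). Review and comparison of ROC curve estimators for a time-dependent outcome with marker-dependent censoring. {\em Biometrical Journal} {\bf 55}, 687-704.
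\item[] Boucheron, S., Lugosi, G., and Massart, P. (2013). Concentration Inequalities. Oxford: Oxford University Press.
\item[] Breum, M. S. and Martinussen, T. (2024). Efficient nonparametric estimators of discrimination measures with censored survival data. arXiv:2409.05632.
\item[] Efron, B. (1967). The two sample problem with censored data. {\em Proceedings of the Fifth Berkeley Symposium} {\bf 4}, 831-853.
\item[] Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\em Annals of Statistics} {\bf 18}, 1501-1555.
\item[] Greene, C., Nijenhuis, A., and Wilf, H. S. (1984). Another probabilistic method in the theory of Young tableaux. {\em Journal of Combinatorial Theory} {\bf A37}, 127-135.
\item[] Heagerty, P. J., Lumley, T., and Pepe, M. S. (2000). Time-dependent ROC curves for censored survival data and a diagnostic marker. {\em Biometrics} {\bf 56}, 337-344.
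\item[] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association} {\bf 58}, 13-30.
\item[] Hung, H. and Chiang, C. T. (2011). Nonparametric methodology for the time-dependent partial area under the ROC curve. arXiv:1103.1963.
\item[] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. {\em Annals of Statistics} {\bf 11}, 286-295.
\item[] Kerov, S. V. (1993). Transition probabilities for continual Young diagrams and the Markov moment problem. {\em Functional Analysis and Its Applications} {\bf 27}, 104-117.
\item[] Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
\item[] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields} {\bf 113}, 221-253.
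\item[] Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. {\em Proceedings of the National Academy of Sciences} {\bf 73}, 11-13.
\item[] Satten, G. A. and Datta, S. (2001). The Kaplan--Meier estimator as an inverse-probability-of-censoring weighted average. {\em The American Statistician} {\bf 55}, 207-210.
\item[] Stute, W. (1994). The bias of Kaplan--Meier integrals. {\em Scandinavian Journal of Statistics} {\bf 21}, 475-484.
\item[] Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
\item[] Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
\item[] Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
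\end{description}

\end{document}
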